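# Optimal Cache-Oblivious Classical and Strassen Matrix Multiplication Need Θ(log² n) Span in Race-Free Binary Fork-Join Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang's processor-oblivious matrix multiplication algorithms combine optimal serial cache complexity with $O(\log n)$ span, when only data dependencies are counted. With binary forks their span is $\Theta(\log^2 n)$. We ask whether this can be improved. We consider fork-join programs whose control flow ignores the matrix entries and which form each classical or Strassen product once, with arbitrary additions. If such a program is race-free and cache-optimal for all cache sizes, its span is $\Omega(\log^2 n)$. Allowing a factor $\lambda$ more cache misses makes the optimal span $\Theta(\log n+\log^2 n/\log 2\lambda)$. For classical multiplication, allowing serialized atomic additions instead makes the optimal time $\Theta(\log^2 n/\log\log n)$. For race-free Strassen programs, the optimal span in $O(n^2)$ serial space is $\Theta(\log n\log\log n)$.

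## I. Introduction

A processor-oblivious algorithm leaves load balancing to a runtime scheduler. The guarantees of work stealing depend on the algorithm's work, span $T_\infty$, serial space $S_1$ and serial cache complexity $Q_1$ [2, 3]. One would like to optimize all four together.

Tang [1] pursues this goal for $n\times n$ matrix multiplication (MM). On $p$ processors, SAR-MM and SAR-Strassen use $O(p^{1/3}n^2)$ and $O(pn^2)$ space, respectively. Both have optimal cache-oblivious $Q_1$ and $O(\log n)$ span.

That span counts only data dependencies, so a matrix addition costs $O(1)$. The work-stealing bounds also count binary forks. Adding two $m\times m$ matrices then costs $\Theta(\log m)$, and the recursion has the textbook span $\Theta(\log^2 n)$ [4, 5].

The extra logarithm might seem an accident of this recursion, since $n^2$ parallel inner products have span $O(\log n)$. We show that cache efficiency forces it. To our knowledge, the best previous span lower bound under a constraint on $Q_1$ or $S_1$ was the trivial $\Omega(\log n)$.

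| Requirement | Classical | Strassen |
|---|---|---|
| Optimal $Q_1$ at all cache sizes | $\Theta(\log^2 n)$ | $\Theta(\log^2 n)$ |
| $Q_1$ within $O(\lambda)$ of optimal at all sizes | $\Theta\big(\log n+\frac{\log^2 n}{\log 2\lambda}\big)$ | the same |
| Optimal $Q_1$ at a known set $\mathcal M$ of sizes | $\Theta\big(\log n+\sum_{M\in\mathcal M}\log M\big)$ | the same lower bound |
| Optimal $Q_1$ at all sizes, with serialized atomic additions | $\Theta\big(\frac{\log^2 n}{\log\log n}\big)$ | the same lower bound |
| $S_1=O(\sigma n^2)$ | $\Theta(\log n)$ (folklore) | $\Theta\big(\log n\cdot\log(2+\frac{\log n}{\log 2\sigma})\big)$ |

*Fig. 1. Optimal span in the model of Section II. All rows but the fourth concern race-free programs. The fourth includes waiting time. Sizes in $\mathcal M$ are powers of two, at most $n^2$.*

**Our Contributions (Fig. 1):**

- We prove that each cache size $M$ at which a race-free program is efficient adds $\Omega(\log M)$ to its span, even if the program knows the cache sizes. The textbook algorithm therefore has optimal span among race-free semiring programs with optimal cache-oblivious complexity.
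- We show that the atomic additions of Tang's TAR-MM save exactly a factor $\Theta(\log\log n)$ in cache-optimal classical MM.
- We determine the tradeoff between serial space and span for race-free Strassen programs. No space bound of the form $f(p)n^2$ is compatible with logarithmic span.

**Organization:** Section II defines the models. Section III proves the lower bounds and matches them for general MM. Section IV treats Strassen's algorithm. Section V concludes and discusses related works.

## II. Cost Models and Programming Model

Throughout, $n=2^k$, logarithms are binary, and $\lambda,\sigma\ge1$.

**Parallel Performance Model:** A computation is an ordered binary tree. Its leaves are instructions. Each internal node is a series composition $a\,;b$ or a parallel composition $a\parallel b$. A *task* is a subtree $v$, and $|v|$ is its number of instructions. Two disjoint tasks are *parallel* if their lowest common ancestor is a parallel node.

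An instruction has span 1, and
$$T(a\,;b)=T(a)+T(b),\qquad T(a\parallel b)=1+\max\{T(a),T(b)\}.$$
We write $T$ for the span $T_\infty$ of the whole tree. Induction gives three facts:

- $T(v)\ge1+\log|v|$.
- An instruction has fewer than $T$ proper ancestors.
- For any instruction $y$, the children of its series ancestors that do not contain $y$ have spans summing to at most $T$.

The serial execution runs the leaves from left to right, as work stealing does on one processor.

**Memory Model:** Data reside in *cells*, each holding one element. Every allocation creates new cells, although their addresses may be reused. Cells other than inputs must be initialized before use.

An instruction *updates* a cell by overwriting it or by atomically adding to it. Atomic additions return nothing. If one instruction updates $x$ and a parallel instruction touches $x$, both must use $x$ only as the target of an atomic addition.

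The *contention* $\kappa$ is the largest number of pairwise parallel updates of one cell. Thus $\kappa=1$ means race-free. As in [1], concurrent updates of a cell are serialized. The *time* of a program is its span with this waiting included, and is at least $\max\{T,\kappa\}$.

An initialized cell is *live* if it will be read, or delivered as output, before it is next overwritten. Atomic additions do not end liveness. Live cells occupy distinct words, so there are at most $S_1$ of them at any moment of the serial execution.

We use an initially empty ideal cache of $M$ words, with lines of $B$ words [6]. An instruction needs all its cells in cache. The serial execution loads at most $L=BQ_1$ words and evicts at most $L$ words. The lower bounds allow any layout, allocator and replacement policy. The algorithms assume $M\ge B^2$, store matrices in Z-Morton order, and allocate last-in first-out.

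**Programming Model:** A *scheme* consists of $W=n^{2q}$ products $P_z=\alpha_z(A)\beta_z(B)$ and an identity $C=\sum_z\gamma_zP_z$. Here $\alpha_z,\beta_z$ are linear forms and $\gamma_z$ is a matrix, over any field. The *classical* scheme has the products $a_{i\ell}b_{\ell j}$ and $q=3/2$. The *Strassen* scheme has the $7^k$ products of the full recursion [7] and $q=\log_47$.

A *program* for a scheme is a computation tree that does not depend on the matrix entries. It forms each product exactly once, from two cells holding its factors. Its other instructions are linear operations $x\leftarrow cy+c'y'$, atomic additions $x\mathrel{+}=y$, and bookkeeping steps that touch no cell. We regard each $P_z$ as a new variable, so every cell holds a linear form. The output must be $\sum_z\gamma_zP_z$. Sums may be arranged and recomputed freely, and inputs may be overwritten.

This covers every computation tree over $\oplus,\otimes,0,1$ that is correct on all semirings. To see this, run it on polynomials over $\mathbb N$. Nothing cancels, and distinct monomials of an output share no variable. Hence every value that contributes to an output is 1, an input, or a partial sum of that output. Each monomial is formed by exactly one contributing multiplication. Replace contributing multiplications by 1 with copies, and replace constants and non-contributing products with 0. The result is a classical program with the same memory accesses.

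For a set $X$ of products, let $r_A(X),r_B(X),r_C(X)$ be the ranks of its $\alpha_z$, $\beta_z$ and $\gamma_z$. Both schemes satisfy
$$|X|\le\big(r_A(X)\,r_B(X)\,r_C(X)\big)^{q/3}.\tag{1}$$
For the classical scheme this is the Loomis–Whitney inequality [8]. For Strassen's we prove it in Lemma 5. The *weight* $w(v)$ of a task is its number of products, and $r_C(v)$ refers to these products.

Put $\Lambda(M)=W/M^{q-1}$. For $M\le n^2$, the optimal cache bounds in [1] are $O(\Lambda(M)/B)$. A program is *$\lambda$-competitive at $M$* if $L\le\lambda\Lambda(M)$ for some line size $B$.

## III. Span Bounds for General MM

**Organization:** Section III-A shows that the results of parallel tasks pile up until the program reaches an expensive series node. Section III-B derives the lower bounds, for both schemes. Section III-C gives matching classical algorithms.

### A. Counting barriers

Fix a scale $1\le s<W$ and a threshold $\tau\ge1$. They determine the *$(s,\tau)$-decomposition* of a program, as follows.

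A node is *heavy* if its weight exceeds $s$. A *piece* is a non-heavy child of a heavy node. The pieces partition the instructions. A piece $v$ is *large* if $|v|\ge\tau$, and *small* otherwise.

The weights of the heavy nodes sum to at most $TW$, so there are at most $TW/s$ heavy nodes. The small pieces therefore contain at most
$$\Delta=2\tau TW/s$$
instructions in total.

A *barrier* is a heavy series node whose children both have at least $\tau$ instructions. A *region* is the whole tree or a child of a barrier. For a piece $v$, let $R(v)$ be the smallest region containing it. Summing over the large pieces with $R(v)=R$, define
$$w^\circ(R)=\sum_v w(v),\qquad e(R)=\sum_v r_C(v).$$
Note that $\sum_Rw^\circ(R)\ge W-\Delta$.

**Lemma 1.** *Every region satisfies $e(R)\le\kappa(S_1+3\Delta)$. Moreover, for a cache of size $M$,*
$$\sum_R\max\{0,\ e(R)-\kappa M\}\le\kappa(L+3\Delta).$$

*Proof.*

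**Parallel pieces:** A large piece $v$ is parallel to every other large piece inside $R(v)$. Indeed, their lowest common ancestor is heavy, and both its children have at least $\tau$ instructions. If it were a series node, it would be a barrier, contradicting the minimality of $R(v)$. Regions that share an instruction are nested, so:

$(*)$ Large pieces whose regions contain a common instruction are pairwise parallel.

**Exports:** Call $(v,x)$ an *export* if the large piece $v$ updates the cell $x$, and $x$ is live when $v$ ends. At that moment, the variables $P_z$ of $v$ occur only in cells that $v$ updated. The output is a linear function of the live cells and of later products. Thus the $\gamma_z$ of $v$ lie in a space spanned by one matrix per export, and $v$ has at least $r_C(v)$ exports.

By $(*)$, for any cell $x$ and instruction $y$, at most $\kappa$ exports $(v,x)$ have $y\in R(v)$.

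Discard $(v,x)$ if some instruction of a small piece in $R(v)$ touches $x$. An instruction touches at most three cells, so at most $3\kappa\Delta$ exports are discarded in total.

For a remaining export, each instruction of $R(v)$ that follows $v$ and touches $x$ is parallel to $v$. It is therefore an atomic addition to $x$. Hence $x$ stays live from its last update in $v$ until $R(v)$ ends.

**Space bound:** When $R$ ends, at most $S_1$ cells are live. Each belongs to at most $\kappa$ exports with $R(v)=R$. This proves the first claim.

**Cache bound:** At most $\kappa M$ of the remaining exports with $R(v)=R$ have their cell in cache when $R$ ends. For each of the others, some instruction of $R$ evicted the cell while it was live. Charge the export to that eviction. An evicted word holds at most one live cell, so it is charged at most $\kappa$ times over all regions. At most $L$ words are evicted. ∎

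The next lemma turns light regions at many scales into span.

**Lemma 2.** *Let $1\le s_1<\dots<s_h\le W/8$, with $s_{i+1}\ge2s_i$. Suppose that, for every $i<h$, the $(s_i,\tau_i)$-decomposition satisfies*
$$\sum_{R:\ w^\circ(R)\le s_{i+1}}w^\circ(R)\ge W/4.$$
*Then $T\ge\frac1{48}\sum_{i<h}\log\tau_i$.*

*Proof.* For a series node $u$, let $b(u)$ be the logarithm of the number of instructions in its smaller child. Both children have span at least $b(u)$. The values $b(u)$ on the path to any product thus sum to at most $T$. Summing over products gives
$$\sum_u b(u)w(u)\le WT.\tag{2}$$

In decomposition $i$, the hypothesis gives $\sum_R\min\{w(R),s_{i+1}\}\ge W/4$. The whole tree contributes at most $W/8$, and each barrier has two children. Therefore
$$\sum_{\text{barriers }u}\min\{w(u),s_{i+1}\}\ge W/16.\tag{3}$$
These barriers have $w(u)>s_i$ and $b(u)\ge\log\tau_i$.

For fixed $u$, at most one $i$ satisfies $s_i<w(u)\le s_{i+1}$, and the scales below $w(u)$ sum to at most $2w(u)$. Hence
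$$\sum_{i<h:\ s_i<w(u)}\min\{w(u),s_{i+1}\}\le3w(u).$$
Multiply (3) by $\log\tau_i$, sum over $i$, and apply (2). This gives $\frac W{16}\sum_{i<h}\log\tau_i\le3WT$. ∎

### B. The lower bounds

Efficiency in a small cache forces tasks to export many values. Efficiency in a larger cache forces the program to combine those values soon, which requires barriers.

**Lemma 3.** *Suppose a program is $\lambda$-competitive at $M$, and $s=M^q\le W/4$. Any disjoint tasks, each of weight at most $s$ and together of weight at least $W/2$, satisfy*
$$\sum_v r_C(v)\ge\frac{\Lambda(M)}{2^{13}\lambda^2}.$$

*Proof.* Group the tasks into bundles in serial order, closing a bundle when its weight reaches $s$. Each bundle has weight below $2s$, and less than $s$ is left over. So there are $N\ge W/(8s)$ bundles, and they occupy disjoint time intervals.

At least half of these intervals load at most $2L/N\le16\lambda M$ words. Every value used in such an interval is a linear combination of the initial cache contents, the loaded words and new product variables. Its bundle therefore has $r_A,r_B\le17\lambda M$.

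By (1), $r_Ar_Br_C\ge M^3$, so the bundle has $r_C\ge M/(289\lambda^2)$. Rank is subadditive, and hence
$$\sum_v r_C(v)\ge\frac W{16s}\cdot\frac M{289\lambda^2}\ge\frac{\Lambda(M)}{2^{13}\lambda^2}.\qquad∎$$

**Theorem 1.** *Consider a classical or Strassen program with span $T$ and contention $\kappa$, and put $\eta=2^{17}\kappa\lambda^3$. Suppose it is $\lambda$-competitive at $M_1,\dots,M_h$, where*
$$M_1\ge(\eta T)^2,\qquad M_{i+1}\ge\eta^3M_i,\qquad M_h\le n^2/8.$$
*Then $T\ge\frac1{96}\sum_{i<h}\log M_i$.*

*Proof.* Set $s_i=M_i^q$ and $\tau_i=\sqrt{M_i}$. Fix $i<h$ and consider decomposition $i$. Since $q-1>1/3$,
$$\Lambda(M_{i+1})\le\frac{\Lambda(M_i)}\eta,\qquad \Delta=\frac{2T\Lambda(M_i)}{\sqrt{M_i}}\le\frac{2\Lambda(M_i)}\eta\le\frac W4.$$

Call a region *crowded* if $w^\circ(R)>s_{i+1}$. There are at most $W/s_{i+1}$ crowded regions. Lemma 1, with cache size $M_{i+1}$, gives
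$$\sum_{R\text{ crowded}}e(R)\le\kappa M_{i+1}\frac W{s_{i+1}}+\kappa\lambda\Lambda(M_{i+1})+3\kappa\Delta\le\frac{8\kappa\lambda\Lambda(M_i)}\eta=\frac{\Lambda(M_i)}{2^{14}\lambda^2}.$$
By Lemma 3, with cache size $M_i$, the crowded regions have total $w^\circ$ below $W/2$. The other regions have total $w^\circ$ at least $W/2-\Delta\ge W/4$. Apply Lemma 2. ∎

**Theorem 2.** *The following hold for classical and Strassen programs.*

*(a) A program with contention $\kappa$ that is $\lambda$-competitive at every power of two in $[n,n^2]$ has span*
$$\Omega\Big(\log n+\frac{\log^2n}{\log(2\kappa\lambda)}\Big).$$

*(b) If $\lambda=O(1)$ in (a), the time is $\Omega(\log^2n/\log\log n)$, whatever the contention.*

*(c) Let $\mathcal M$ be a set of powers of two, each at most $n^2$. A race-free program that is $O(1)$-competitive at every $M\in\mathcal M$ has span $\Omega(\log n+\sum_{M\in\mathcal M}\log M)$.*

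*Proof.* We always have $T\ge\log W\ge\log n$.

(a) The claim is immediate if $\eta>n^{1/12}$ or $T>n^{1/4}$. Otherwise $(\eta T)^2\le n$. Apply Theorem 1 to the sizes $M_i=n\,2^{(i-1)\lceil3\log\eta\rceil}$ up to $n^2/8$. Then $h-1=\Omega(\log n/\log\eta)$, and each $\log M_i$ is at least $\log n$.

(b) The time is at least $\kappa$. If $\kappa<\log^2n$, apply (a).

(c) Sizes below $(\eta T)^2$ contribute $O(\log^2 2T)=O(T)$ to the sum. At most three sizes exceed $n^2/8$. Split the rest into $O(1)$ classes according to $\log M$ modulo $\lceil3\log\eta\rceil$. By Theorem 1, each class contributes at most $96T+2\log n$. ∎

### C. Matching algorithms

The first algorithm merges results only at selected levels. Choose *cuts* $0=k_0<k_1<\dots<k_t=k$. A call at cut $i\ge1$ has dimension $2^{k_i}$. It views its matrices as $r\times r$ arrays of $m\times m$ blocks, where
$$j=k_i-k_{i-1},\qquad r=2^j,\qquad m=2^{k_{i-1}}.$$
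We call $j$ the *gap*. A call at cut 0 multiplies two scalars.

```
CUT-MM
  in parallel, for each of the r² output blocks:
    allocate r temporary blocks
    compute the r block products recursively, in parallel
    then, in parallel over the m² positions,
      sum the r entries with a binary tree
    free the temporary blocks
```

CUT-MM is race-free and has span $O(\sum_i k_i)$. The calls at cut $i$ do $O(n^3/m)$ work outside their recursive calls, so the total work is $O(n^3)$. Since $rm^2\le4^{k_i}$, a call of dimension $d$ uses $O(d^2)$ serial space.

The second algorithm mixes levels of TAR-MM and CO3 from [1]. It has an integer parameter $g\ge1$ and is called after zeroing $C$.

```
ALT-MM(C, A, B), dimension 2^e            // adds AB to C
  if e = 0: multiply, and add atomically to C
  else if g does not divide e:
    run the 8 half-size calls on quadrants of C, in parallel
  else:
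    allocate D and zero it
    run the 8 half-size calls on quadrants of D, in parallel
    add each entry of D atomically to C, in parallel; free D
```

**Theorem 3.** *There are semiring MM programs with $O(n^3)$ work and $O(n^2)$ serial space that achieve each of the following, for caches with $B^2\le M\le n^2$.*

*(a) Contention at most $\kappa$, span $O(\log n+\log^2n/\log(2\kappa\lambda))$, and $Q_1=O(\lambda\Lambda(M)/B)$ for all $M,B$.*

*(b) Time $O(\log^2n/\log\log n)$ using atomic additions, and $Q_1=O(\Lambda(M)/B)$ for all $M,B$.*

*(c) Given $\mathcal M$: no races, span $O(\log n+\sum_{M\in\mathcal M}\log M)$, and $Q_1=O(\Lambda(M)/B)$ for all $M\in\mathcal M$.*

*Proof.* We may assume that $M$ exceeds a large constant, since otherwise the work bounds the misses. Reserve $O(1)$ lines for the top of the stack, so that frame operations cost $O(1/B)$ amortized misses.

**Part (a), when $\lambda\ge\kappa$:** Use CUT-MM with cuts at the multiples of $g$, and put $\rho=2^g$. The span is $O(k+k^2/g)$. The cache analysis uses only the $O(W)$ work bound and the following properties, which we reuse in Section IV:

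- All gaps are at most $g$.
- A call of dimension $d$ touches at most $c\rho d^2$ words in $O(1)$ contiguous ranges, for a constant $c\ge3$.
- Outside its recursive calls, it does $\rho^{O(1)}d^2$ work in $\rho^{O(1)}$ sweeps. Each sweep scans $\rho^{O(1)}$ blocks together in address order.

Let $d_0$ be the largest cut dimension with $c\rho d_0^2\le M/2$. If none exists, then $M=O(\rho)$ and $Q_1=O(W)\le\rho^{O(1)}\Lambda(M)/B$.

Otherwise $d_0\ge\sqrt M/\rho^{O(1)}$. Each of the $(n/d_0)^{2q}$ calls of dimension $d_0$ incurs $O(M/B)$ misses.

A larger call of dimension $d$ incurs $\rho^{O(1)}d^2/B$ misses outside its recursive calls. This is clear if the cache has a line for each block of a sweep. If it does not, then $B\le M/B\le\rho^{O(1)}$, and we can afford a miss on every access.

Summing the geometric series over cuts gives $Q_1\le\rho^{O(1)}\Lambda(M)/B$. Take $g=\max\{1,\lfloor\epsilon\log\lambda\rfloor\}$ for a small constant $\epsilon$.

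**Part (a), when $\kappa>\lambda$:** Use ALT-MM with $g=\lfloor\log\kappa\rfloor$. Each cell receives at most $2^g$ atomic additions, and the span is $O(k+k^2/g)$. A call of dimension $d$ does $O(d^2)$ work outside its recursive calls and touches $O(d^2)$ words in all. Thus
$$Q_1(d)\le8Q_1(d/2)+O(1+d^2/B),$$
with $Q_1(d)=O(M/B)$ once $d^2\le\epsilon M$. This solves to $O(\Lambda(M)/B)$.

**Part (b):** Use ALT-MM with $2^g=\Theta(\log n)$. A path contains at most $1+k/g$ atomic additions, and each waits for fewer than $2^g$ others. The time is $O(k^2/g)$.

**Part (c):** For each $M\in\mathcal M$, choose a power of two $d_M=\Theta(\sqrt M)$, at most $\sqrt M/2$, such that a CUT-MM call of dimension $d_M$ fits in cache. Cut at the dimensions $d_M$ and $\min\{n,d_M^2\}$. This gives the span bound.

Fix $M$. The calls of dimension $d_M$ incur $O(n^3/(B\sqrt M))$ misses in total. Consider a higher cut, with block dimension $m\ge d_M$.

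- If $m\ge d_M^2$, charge a miss to every access. These cuts cost $\sum O(n^3/m)=O(n^3/M)$.
- If $m<d_M^2$, then $rm\le d_M^2$, so $r\le d_M\le M/(2B)$. Every block of a sweep has its own line, and these cuts cost $\sum O(n^3/(mB))$.

Both sums are $O(n^3/(B\sqrt M))$. ∎

### D. Discussions

The cache recurrence for SAR-MM in [1] charges for every merge. Its bound is therefore attained by the race-free CO3 recursion with last-in first-out allocation. Theorem 2 shows that no rearrangement of that recursion, and no better allocator, can remove the second logarithm while keeping it race-free and cache-optimal. Knowing $p$ does not help either.

A fork of fan-out $f$ can be replaced by $\lceil\log f\rceil$ levels of binary forks. If such forks cost one step, the race-free bound becomes $\Omega(\log^2n/\log f)$. Logarithmic span then requires $f=n^{\Omega(1)}$.

## IV. Span Bounds for Strassen's Algorithm

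### A. Two rank inequalities

One level of the scheme is given below, where $E_{ij}$ are the matrix units.

| $i$ | $\alpha_i$ | $\beta_i$ | $\gamma_i$ |
|---|---|---|---|
| 1 | $A_{00}+A_{11}$ | $B_{00}+B_{11}$ | $E_{00}+E_{11}$ |
| 2 | $A_{10}+A_{11}$ | $B_{00}$ | $E_{10}-E_{11}$ |
| 3 | $A_{00}$ | $B_{01}-B_{11}$ | $E_{01}+E_{11}$ |
| 4 | $A_{11}$ | $B_{10}-B_{00}$ | $E_{00}+E_{10}$ |
| 5 | $A_{00}+A_{01}$ | $B_{11}$ | $E_{01}-E_{00}$ |
| 6 | $A_{10}-A_{00}$ | $B_{00}+B_{01}$ | $E_{11}$ |
| 7 | $A_{01}-A_{11}$ | $B_{10}+B_{11}$ | $E_{00}$ |

In each column, vector 1 is the sum or difference of each of three disjoint pairs:
$$\alpha:\ 34,\ 26,\ 57;\qquad\beta:\ 25,\ 36,\ 47;\qquad\gamma:\ 67,\ 24,\ 35.$$
Vector 1 and one vector from each pair form a basis. Suppose a nonempty set $F\subseteq[7]$ meets $g$ pairs. If it contains 1 or a whole pair, its rank is $g+1$. Otherwise its rank is $g=|F|$. This gives two facts.

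- **(R1)** A nonempty set of rank $x$ has at most $2x-1$ elements.
- **(R2)** If $F$ and $G$ have the same rank $x\in\{2,3\}$ in two different columns, then $|F\cap G|\le2x-2$.

For (R2), a larger intersection would force $F=G$ to consist of 1 and $x-1$ whole pairs in both columns. The columns would then share a pair, but the nine pairs are distinct.

The full scheme is indexed by $[7]^k$, with $\alpha_{(i,z)}=\alpha_i\otimes\alpha_z$, and likewise for $\beta$ and $\gamma$. For $X\subseteq[7]^k$, let $X_i=\{z:(i,z)\in X\}$.

**Lemma 4.** *For nonempty $X$, the vector $(r_A(X_i)/r_A(X))_{i\in[7]}$ is coordinatewise at most a convex combination of the vectors $\mathbf 1_F/r_A(F)$, where $\emptyset\ne F\subseteq[7]$. The same holds for $r_B$ and $r_C$.*

*Proof.* For integers $t\ge1$, consider the nonempty sets $F_t=\{i:r_A(X_i)\ge t\}$. They are nested, so some independent set $I$ contains a basis of each. The spaces $\alpha_i\otimes\operatorname{span}\{\alpha_z:z\in X_i\}$, for $i\in I$, form a direct sum. Hence
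$$r_A(X)\ge\sum_{i\in I}r_A(X_i)=\sum_t r_A(F_t).$$
Now divide the identity $(r_A(X_i))_i=\sum_t\mathbf 1_{F_t}$ by the last sum. ∎

**Lemma 5.** *Every $X\subseteq[7]^k$ satisfies (1), with $q=\log_47$, and*
$$r_C(X)\ge4^k\big(|X|/7^k\big)^{7/8}.\tag{4}$$

*Proof.* We use induction on $k$. The cases $k=0$ and $X=\emptyset$ are immediate.

**Inequality (4):** Lemma 4, convexity and (R1) give
$$\sum_i\Big(\frac{r_C(X_i)}{r_C(X)}\Big)^{8/7}\le\max_{x\in\{1,2,3,4\}}\frac{2x-1}{x^{8/7}}=\frac7{4^{8/7}}.$$
The four values are approximately $1,\ 1.359,\ 1.425,\ 1.436$. Summing the inductive bounds $|X_i|\le7^{k-1}(r_C(X_i)/4^{k-1})^{8/7}$ proves (4).

**Inequality (1):** By induction, it suffices to show
$$\sum_{i=1}^7(a_ib_ic_i)^{q/3}\le1\tag{5}$$
when $a,b,c\in[0,1]^7$ are convex combinations as in Lemma 4, one for each column. We bound the left side by a function that is affine in each of the three vectors.

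Let $\theta_1+\theta_2t-\theta_3t^2$ agree with $t^{q-1}$ in value at $1/4$ and $1$, and in derivative at $1/4$. To five decimals,
$$\theta_1=0.31148,\qquad\theta_2=1.15687,\qquad\theta_3=0.46835.$$
The third derivative of $t^{q-1}$ is positive. By the Hermite remainder formula, $t^{q-1}$ minus this quadratic has the sign of $(t-\frac14)^2(t-1)$. Thus $t^q\le\theta_1t+\theta_2t^2-\theta_3t^3$ on $[0,1]$.

Put $t=(a_ib_ic_i)^{1/3}$ and apply the AM–GM inequality. The left side of (5) is at most
$$\Phi=\sum_i\Big[\frac{\theta_1}3(a_i+b_i+c_i)+\frac{\theta_2}3(a_ib_i+a_ic_i+b_ic_i)-\theta_3a_ib_ic_i\Big].$$
Since $\Phi$ is affine in each vector, we may take $a=\mathbf 1_F/x$, $b=\mathbf 1_G/y$ and $c=\mathbf 1_H/z$, where $x,y,z$ are the respective ranks. Facts (R1) and (R2) are symmetric in the columns, so assume $x\le y\le z$. Then
$$\Phi=\frac{\theta_1}3\Big(\frac{|F|}x+\frac{|G|}y+\frac{|H|}z\Big)+\frac{\theta_2}3\Big(\frac{|F\cap G|}{xy}+\frac{|F\cap H|}{xz}+\frac{|G\cap H|}{yz}\Big)-\theta_3\frac{|F\cap G\cap H|}{xyz}.$$

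Suppose $y=1$, so that $F$ and $G$ are singletons. If they differ, $\Phi\le(4\theta_1+\theta_2)/3<1$. If they coincide,
$$\Phi\le\frac{4\theta_1+\theta_2}3+\frac1z\Big(\frac{2\theta_2-\theta_1}3-\theta_3\Big)\le\theta_1+\theta_2-\theta_3=1.$$

Suppose $y\ge2$. Substitute $|F\cap G\cap H|\ge|F\cap G|+|F\cap H|-|F|$. Every remaining cardinality has a positive coefficient, because $\theta_2/3>\theta_3/2$. For $x\le y$, put $\mu_{xy}=2x-2$ if $x=y\in\{2,3\}$, and $\mu_{xy}=2x-1$ otherwise. By (R1) and (R2),
$$\Phi\le\frac{\theta_1}3\Big(6-\frac1x-\frac1y-\frac1z\Big)+\frac{\theta_2}3\Big(\frac{\mu_{xy}}{xy}+\frac{\mu_{xz}}{xz}+\frac{\mu_{yz}}{yz}\Big)-\theta_3\frac{\mu_{xy}+\mu_{xz}-2x+1}{xyz}.$$
At $(4,4,4)$ this equals $7(\theta_1/4+\theta_2/16-\theta_3/64)=7\cdot4^{-q}=1$. Its other fifteen values, rounded up, are all below 1:

| $x,y,z$ | bound | $x,y,z$ | bound | $x,y,z$ | bound |
|---|---|---|---|---|---|
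| 1,2,2 | .877 | 1,4,4 | .800 | 2,3,4 | .951 |
| 1,2,3 | .869 | 2,2,2 | .988 | 2,4,4 | .934 |
| 1,2,4 | .817 | 2,2,3 | .985 | 3,3,3 | .982 |
| 1,3,3 | .827 | 2,2,4 | .917 | 3,3,4 | .969 |
| 1,3,4 | .806 | 2,3,3 | .981 | 3,4,4 | .978 |

This proves (5). ∎

### B. Span versus cache

CUT-Strassen performs $j$ levels of recursion in one step, following the staging idea of Ahmad et al. [9]. We use the notation of Section III-C.

```
CUT-Strassen
  allocate 3·7^j blocks of dimension m
  compute each entry of the 2·7^j operands as a sum of 4^j terms
  then run the 7^j recursive calls in parallel
  then compute each output entry as a sum of 7^j terms
  free the blocks
```

The entries in a phase are computed in parallel, ordered by block and then by address. Each sum uses a balanced tree. Coefficients are passed down that tree at constant cost per node. The program is race-free and has span $O(\sum_i k_i)$. A call at cut $i$ allocates at most $3\cdot2^j4^{k_i}$ words for blocks.

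The total work at cut $i$ is
$$O\big(7^{k-k_i}\,28^j\,4^{k_{i-1}}\big)=O\big(7^k\,4^j\,(4/7)^{k_{i-1}}\big).$$
We always include the *basic cuts*, obtained from 0 by iterating $x\mapsto\min\{k,\ x+1+\lfloor x/4\rfloor\}$. Their sum is $O(k)$. Any cut set containing them has $j\le1+k_{i-1}/4$. Its work is therefore $O(7^k\sum_i(4\sqrt2/7)^{k_{i-1}})=O(7^k)$.

**Theorem 4.** *A race-free Strassen program that is $\lambda$-competitive at every power of two in $[n,n^2]$ has span $\Omega(\log n+\log^2n/\log2\lambda)$. A race-free Strassen program attains this span with $O(n^{\log7})$ work and $Q_1=O(\lambda\Lambda(M)/B)$ for all $B^2\le M\le n^2$.*

*Proof.* The lower bound is Theorem 2(a). For the upper bound, add the multiples of $g=\max\{1,\lfloor\epsilon\log\lambda\rfloor\}$ to the basic cuts. The span is $O(k+k^2/g)$. The three properties listed in the proof of Theorem 3(a) hold, so its cache analysis applies. ∎

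### C. Span versus space

The next theorem makes no assumption about cache misses.

**Theorem 5.** *A Strassen program with contention $\kappa$ and serial space at most $\sigma n^2$ has span*
$$\Omega\Big(\log n\cdot\log\Big(2+\frac{\log n}{\log(2\kappa\sigma)}\Big)\Big).$$
*For $\kappa=1$, this span is attained with $O(n^{\log7})$ work and $O(\sigma n^2)$ serial space.*

*Proof.*

**Lower bound:** We may assume $n\ge8\kappa\sigma$ and $T\le\sqrt n$, since the claim is immediate otherwise. Put $D_1=n$ and $D_{i+1}=D_i^{1/16}$. Let $h$ be the last index with $D_h\ge8\kappa\sigma$. Set $s_i=W/D_i$ and $\tau_i=\sqrt n$. Then $s_{i+1}\ge2s_i$ for $i<h$, and $s_h\le W/8$.

Fix $i<h$. In decomposition $i$ we have $\Delta=2\tau_iTD_i\le2n^2$. By (4), each piece satisfies
$$r_C(v)\ge n^2D_i^{1/8}\,w(v)/W=n^2D_{i+1}^2\,w(v)/W.$$
Lemma 1 gives $e(R)\le\kappa(\sigma+6)n^2\le7\kappa\sigma n^2$. Hence every region has
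$$w^\circ(R)\le\frac{7\kappa\sigma W}{D_{i+1}^2}\le s_{i+1}.$$
The total $w^\circ$ is at least $W-2n^2\ge W/4$. Lemma 2 now gives
$$T\ge\frac{(h-1)\log n}{96},\qquad h-1=\Big\lfloor\log_{16}\frac{\log n}{\log(8\kappa\sigma)}\Big\rfloor.$$
Together with $T\ge\log n$, this proves the lower bound.

**Span of the algorithm:** Put $d_0=0$ and $d_{\ell+1}=2d_\ell+1+\lfloor\log\sigma\rfloor$. Run CUT-Strassen with the basic cuts and all positive numbers $k-d_\ell$. There are $O(\log(2+k/\log2\sigma))$ added cuts, and each contributes $O(k)$ to the span.

**Space of the algorithm:** A call of dimension $2^{k-d}$ has gap $j\le d+1+\log\sigma$. It allocates at most $3\cdot2^j4^{k-d}\le6\sigma n^22^{-d}$ words for blocks. The serial execution has at most one active call per cut, and its frames take $O(k^2)$ words. The total is $O(\sigma n^2)$. ∎

## V. Conclusion and Related Works

**Concluding Remarks:** Once binary forks are counted, race-free classical and Strassen programs cannot combine the logarithmic span and the cache bounds of [1]. The standard recursions already have the best possible span. For Strassen's scheme, quadratic serial space alone rules out logarithmic span.

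The lower bounds do not cover futures, dataflow synchronization, or locks whose outcome changes the computation. The last of these includes the lazy allocation of [1]. They also do not cover other schemes, or Strassen programs that recompute products. For cache-optimal Strassen programs with atomic additions, a factor $\log\log n$ remains between our bounds.

**Related Works:** The $O(\log^2n)$ span of cache-efficient MM goes back at least to Blumofe et al. [4]. Blelloch and Gu [10] give the same span for cache-oblivious Strassen.

Ahmad et al. [9] lower the span of Strassen's algorithm with binary forks by evaluating it in stages. They also prove a span bound of $\Omega(\max\{n^{\log7}/s,\log n\})$, where $s$ is the space on unboundedly many processors. Theorem 5 restricts only the space on one processor.

The closest lower bound in spirit is due to Goodrich, Jacob and Sitchinava [11]. They show that butterfly networks need $\Omega(\log n\log\log n)$ span in the binary fork-join model without atomics. There the dependency graph causes the delay. Classical MM has logarithmic span on its own, and our bound comes from the cache requirement.

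Lemma 3 uses the segment method of Hong and Kung [12] and of Irony, Toledo and Tiskin [13]. Its underlying observation, that efficiency in a small cache forces many writes, appears in Carson et al. [14]. The use of ranks to allow arbitrary additions follows Solomonik, Demmel and Hoefler [15]. Ju, Zhang and Solomonik [16] develop that method for tensor powers, and Lemma 4 is close to their slicing argument. They bound the three ranks separately and obtain the exponent $\log_23$ for Strassen's scheme. Our proof needs the joint bound (1), whose exponent matches the communication bound of Ballard et al. [17] for the standard Strassen graph.
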